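# Interpolatron Read Backward: A Short Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Xie, Wang, Zhou and Zhang (2018) that Interpolatron converges linearly on smooth and strongly convex functions. The original argument studies the spectra of block companion matrices. The shorter arguments known for multi-step fixed-point iterations carry a bound forward over a window of iterates. We instead follow a single chain of iterates backward and count its links. The resulting proof takes a few lines and uses no lemma, comparison sequence or Lyapunov function. It covers the whole range of parameters in the original theorem, avoids a gap in the original argument, and gives an explicit bound that is attained.

## 1. Introduction

A standard test for a training algorithm is the problem

$$\min_{x\in\mathbb{R}^d} f(x),$$

where $f$ is smooth and strongly convex. For gradient descent the analysis is classical (Polyak, 1987). With a suitable learning rate, each step multiplies the distance to the minimizer by at most some $\theta<1$, and it only remains to count the steps.

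Xie et al. (2018) proposed Interpolatron, which mixes the last $m$ iterates and their gradients with nonnegative coefficients. Their Theorem 4 states that it also converges linearly. The argument writes the error recursion with $md\times md$ matrices, reduces a block determinant, locates its complex roots, and passes from spectral radii to a matrix norm.

Shorter routes can be assembled from work on fixed points. Prešić (1965) and Ćirić and Prešić (2007) proved convergence of contractive multi-step iterations. The closest result is that of Chen and Kelley (2019), who proved global linear convergence of Anderson mixing with nonnegative coefficients for a contraction. A general scalar form of the estimate is Lemma 3.1 of Feyzmahdavian and Johansson (2023). Such estimates are proved by choosing a geometric envelope and verifying it by induction over a window. Combined with the contraction of a gradient step, this is the simplest earlier proof that we know. A variant tracks the maximum over the window, as in Bian and Li (2026, Theorem 2.7).

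In this paper we keep the classical contraction estimate and remove the envelope and the window maximum. The proof then ends as it does for gradient descent, by counting steps. The count is taken along a path of dependencies, a viewpoint that comes from the analysis of asynchronous iterations (see Hook and Dingle, 2013). Our contribution is the shorter proof. The rates themselves also follow from the fixed-point arguments above.

Section 2 recalls the method and the claim. Section 3 explains the idea and compares it with the earlier proofs. Section 4 shows that the bounds are sharp, and Section 5 concludes. Appendix A contains the complete proof and can be read on its own.

## 2. Interpolatron

Fix a learning rate $\beta>0$ and mixing coefficients $\alpha_1,\dots,\alpha_m\ge 0$ with sum $1$. From arbitrary points $x_1,\dots,x_m$, the $m$-step Interpolatron with exact gradients computes

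$$x_t=\sum_{i=1}^m\alpha_i x_{t-i}-\beta\sum_{i=1}^m\alpha_i\nabla f(x_{t-i}),\qquad t>m. \tag{1}$$

Let $f$ be twice continuously differentiable, $\eta$-smooth and $\mu$-strongly convex, with minimizer $x^*$, and suppose that

$$\theta\triangleq\max\{|1-\beta\mu|,\,|1-\beta\eta|\}<1. \tag{2}$$

Theorem 4 of Xie et al. (2018) asserts that there are $\xi\in(0,1)$ and $D_0>0$ such that

$$\|x_{k+m}-x^*\|\le \xi^kD_0\qquad\text{for all }k\ge1. \tag{3}$$

Condition (2) is stated in their Lemma 3, on which their theorem rests. The factor $\beta$ is missing from the recursion displayed in their appendix, but it appears in their algorithm and in their proof.

Write $e_t=\|x_t-x^*\|$ and $D=\max\{e_1,\dots,e_m\}$. Theorem 1 in Appendix A proves (3) in the explicit form

$$e_{k+m}\le\theta^{\lceil k/m\rceil}D. \tag{4}$$

## 3. Motivation and Explanation

The obstacle to copying the proof for gradient descent is that $e_t$ need not decrease. For example, take $m=2$, $\alpha=(0,1)$ and $x_2=x^*$. Then the error is zero at every even step, while it can be positive at every odd step. A proof that moves forward does not know which of the last $m$ iterates will matter, so it has to control all of them.

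A proof that moves backward can choose. The point $x_t$ is an average of $m$ points, each obtained by a gradient step from an earlier iterate. It is therefore no farther from $x^*$ than the worst of these points. We keep the iterate that produced the worst one, discard the others, and repeat. Along the resulting chain the error contracts at every link, just as in gradient descent.

Table 1 lists the work left in each proof once a single gradient step has been estimated.

Table 1: What remains after the estimate for one gradient step

| Proof | Object tracked | Remaining work |
|---|---|---|
| Xie et al. (2018) | block matrices $A_k$ | determinant identity, root bound, spectral radius, common norm, equivalence of norms |
| Envelope | $m$ bounds $e_t\le C\xi^t$ | averaging, choice of $C$ and $\xi$, $m$ base cases, induction over the window |
| Window maximum | $\max\{e_{t-1},\dots,e_{t-m}\}$ | averaging, monotonicity, contraction over $m$ steps, iteration over blocks |
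| This paper | one index | averaging, counting |

The saving over the first row is most of the argument. The saving over the next two is necessarily smaller, because they are already short and rest on the same two facts as our proof, namely contraction and averaging. What disappears is the auxiliary sequence and everything that has to be checked about it.

Avoiding the matrices also avoids a gap. Xie et al. bound the spectral radius of each $A_k$ and infer that all the $A_k$ contract in one norm. However, $A_k$ generally varies with $k$, and the norm supplied by a spectral radius bound depends on the matrix. For instance,

$$\begin{bmatrix}0&2\\0&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&0\\2&0\end{bmatrix}$$

both have spectral radius $0$, yet their product has eigenvalue $4$. Their inference thus needs a further argument, although their theorem is correct.

## 4. Examples

One-dimensional quadratics show that the short proof loses nothing.

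### 4.1 Equality in the Bound

Choose $\lambda\in\{\mu,\eta\}$ with $|1-\beta\lambda|=\theta$. Let $f(x)=\lambda x^2/2$, $\alpha=(0,\dots,0,1)$ and $x_1=\dots=x_m=1$. Then $x_t=(1-\beta\lambda)x_{t-m}$, so $e_{k+m}=\theta^{\lceil k/m\rceil}$. Hence (4) is an equality for every $k$. The same sequence fails to converge to $x^*$ when $\theta\ge1$, so condition (2) cannot be dropped.

### 4.2 Sensitivity to Mixing Coefficients

For particular coefficients the rate can be better than $\theta^{1/m}$. Suppose that $0<\theta<1$, and let $\zeta\in(0,1)$ solve

$$\zeta^m=\theta\sum_{i=1}^m\alpha_i\zeta^{m-i}.$$

The argument of Xie et al. aims at a rate $\xi$ strictly between $\zeta$ and $1$. Theorem 2 shows that the backward chain gives $\xi=\zeta$ itself.

When $\beta\le2/(\mu+\eta)$, no smaller rate holds for all admissible $f$ and starting points. Indeed, in this range $\theta=1-\beta\mu$, so $x_t=\zeta^t$ solves (1) for $f(x)=\mu x^2/2$.

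## 5. Concluding Remarks

We have proved the linear convergence of Interpolatron by counting the gradient steps on one chain of iterates. The proof of Theorem 1 uses only that the mixing coefficients are nonnegative and sum to one. It therefore holds word for word when they change at every step, as in the projected two-step Anderson rule of Xie et al. (2018) with exact gradients and a constant learning rate. The sign constraint matters, since unconstrained Anderson acceleration can diverge on smooth and strongly convex objectives (Quartz et al., 2026). Like the original theorem, our result does not address stochastic gradients or nonconvex objectives.

## Appendix A. Proof of Convergence

Throughout, $\|\cdot\|$ denotes the Euclidean norm or its operator norm. The hypotheses are as follows:

- $f:\mathbb{R}^d\to\mathbb{R}$ is twice continuously differentiable, with minimizer $x^*$;
- $\mu I\preceq\nabla^2f(x)\preceq\eta I$ for all $x$, where $0<\mu\le\eta$;
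- $\theta=\max\{|1-\beta\mu|,|1-\beta\eta|\}<1$;
- $\alpha_1,\dots,\alpha_m\ge0$ and $\sum_i\alpha_i=1$.

Let $T(x)=x-\beta\nabla f(x)$. The points $x_1,\dots,x_m$ are arbitrary, and recursion (1) reads

$$x_t=\sum_{i=1}^m\alpha_iT(x_{t-i}),\qquad t>m.$$

As before, $e_t=\|x_t-x^*\|$ and $D=\max\{e_1,\dots,e_m\}$.

**Theorem 1** *For every $k\ge1$, we have $e_{k+m}\le\theta^{\lceil k/m\rceil}D$. In particular, $\|x_{k+m}-x^*\|\le\xi^kD_0$ for any $\xi\in(\theta^{1/m},1)$ and any $D_0>D$.*

**Proof** The map $T$ fixes $x^*$, and its Jacobian $T'=I-\beta\nabla^2f$ is symmetric with eigenvalues in $[-\theta,\theta]$. Hence

$$\|T(x)-x^*\|=\Big\|\int_0^1T'\big(x^*+r(x-x^*)\big)(x-x^*)\,\mathrm{d}r\Big\|\le\theta\|x-x^*\|. \tag{5}$$

For $t>m$, the point $x_t$ is a convex combination of $T(x_{t-1}),\dots,T(x_{t-m})$, so it is no farther from $x^*$ than the farthest of them. By (5),

$$e_t\le\theta e_s\quad\text{for some }s\in\{t-m,\dots,t-1\}.$$

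Start at $t=k+m$ and jump from $t$ to such an $s$ until the index lies in $\{1,\dots,m\}$, where the error is at most $D$. The index falls by at least $k$ in total and by at most $m$ per jump. So there are at least $\lceil k/m\rceil$ jumps, and each contributes a factor $\theta<1$. ∎

This completes the proof of the theorem of Xie et al. The following refinement is used only in Section 4.2.

**Theorem 2** *If $\theta>0$, there is a unique $\zeta\in(0,1)$ with $\sum_{i=1}^m\theta\alpha_i\zeta^{-i}=1$, and $e_{k+m}\le\zeta^kD$ for every $k\ge1$.*

**Proof** On $(0,1]$, the function $z\mapsto\sum_i\theta\alpha_iz^{-i}$ decreases continuously and strictly from $+\infty$ to $\theta<1$. This gives the existence and uniqueness of $\zeta$. For $t>m$, the triangle inequality and (5) give

$$e_t\le\sum_{i=1}^m\theta\alpha_ie_{t-i}=\sum_{i=1}^m\big(\theta\alpha_i\zeta^{-i}\big)\,\zeta^ie_{t-i}.$$

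The right side is a convex combination of the numbers $\zeta^ie_{t-i}$, so $e_t\le\zeta^ie_{t-i}$ for some $i\in\{1,\dots,m\}$. Jump backward from $k+m$ as before. A jump of length $i$ now contributes a factor $\zeta^i$, and the lengths add up to at least $k$. ∎
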